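# The break-even number of steps of simple stratified sampling for multi-dimensional Gaussian random walks

Claude

*Autonomous unpublished manuscript*

**Abstract** Simple stratified sampling (SSS) advances $N=p^{2d}$ copies of a $d$-dimensional Markov chain with stratified points, after a multivariate batch sort. The method may select a state more than once, and the resulting errors accumulate. We ask at which number $n$ of steps it ceases to outperform Monte Carlo (MC). We answer for orthant probabilities of the Gaussian random walk over a fixed time interval, in dimension $d\ge2$. Let the initial law be a product of compactly supported log-concave laws. If $n/\log p\to\infty$ and $n\le p^\gamma$ with $\gamma<\min(2d-1,d+2)$, we prove that the error is asymptotically normal, with variance equivalent to $(A+Bn/\log^3p)N^{-(1+1/(2d))}$ for explicit constants $A,B>0$. With a lower bound valid for every $n$, this gives an asymptotically sharp threshold, an explicit multiple of $N^{1/(2d)}\log^3N$: SSS is better than MC below it and worse above it. For a centered normal initial law with $\theta$ times the covariance of the total displacement, the exponent of the threshold becomes $\min(1+2\theta,2)/(2d)$.

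## 1 Introduction

Random walks provide the diffusion step of many particle methods. The time step is dictated by the other terms of the model, such as convection or reaction, and it is refined as the number of particles grows. A variance reduction technique for such methods must therefore be assessed when both the sample size $N$ and the number of steps $n$ are large.

We consider the chain on $\mathbb R^d$ defined by

$$X_{k+1,i}=X_{k,i}+n^{-1/2}\,\Phi^{-1}(U_{k+1,i}),\qquad 0\le k<n,\quad 1\le i\le d. \tag{1}$$

Here $\Phi$ is the standard normal distribution function and the $U_k$ are independent and uniform over $I^d$, with $I:=(0,1)$. For a fixed $z\in\mathbb R^d$, let $s_z$ be the indicator function of $\prod_i(-\infty,z_i)$. The quantity to estimate is $P_z:=\mathbb E[s_z(X_n)]$. The Monte Carlo (MC) variance is $P_z(1-P_z)/N$, whatever $n$.

El Haddad, Lécot and L'Ecuyer [5] analyze *simple stratified sampling* (SSS) for a class of multi-dimensional chains which includes (1); the one-dimensional case is in [4]. The method sorts $N=p^{2d}$ states, then uses stratified points of $I^{2d}$ both to select states and to move them. For (1), the variance bound of [5] is $O(nN^{-(1+1/(2d))})$. This guarantees a gain while $n$ is small compared with $p$. It does not tell whether the growth with $n$ is real. The same paper observes that the selection need not be a bijection. We determine the cost of this feature.

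For the related Array-RQMC and sequential quasi-Monte Carlo methods, rates at a fixed horizon are proved in [3, 7, 14]. The bounds of [3] extend to growing horizons under a contraction condition, which fails for the random-walk chains studied there. The error of one sorted resampling step is bounded in [8, 15]. Resampling schemes are compared in [1] as the time step vanishes with $N$ fixed. To our knowledge, neither the exact variance of multi-dimensional SSS nor its break-even point with MC has been determined.

We assume $d\ge2$. For a product of compactly supported log-concave initial laws, we show that the SSS variance is equivalent to

$$\Big(A+B\frac{n}{\log^3p}\Big)\frac1{N^{1+1/(2d)}},$$

with explicit constants, when $n/\log p\to\infty$ and $n\le p^\gamma$ for some $\gamma<\min(2d-1,d+2)$. The term $A$ comes from the last step. The other term is created at times of order $1/\log p$, in the outermost batches of the sort, which hold a vanishing fraction of the states. So the linear growth in [5] is real in this range, up to the factor $\log^3p$. We deduce that SSS loses to MC at $n\sim P_z(1-P_z)B^{-1}p\log^3p$, and we prove that it never recovers. For a normal initial law the threshold has a different exponent, which undergoes a transition as the initial variance grows.

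Section 2 describes the two methods. The asymptotic variance and a central limit theorem are established in Sect. 3. The thresholds are derived in Sect. 4, and Sect. 5 concludes.

## 2 Random Walk Simulation

Throughout, $d\ge2$, $n\ge2$, $\tau:=1/n$ and $t_k:=k\tau$. We write $X_k=X(t_k)$, where $X(t):=X_0+W(t)$ and $W$ is a standard Brownian motion independent of $X_0$. Other diffusivities and final times reduce to this case by scaling. We always assume A1, and we assume A2 where stated.

A1. The components of $X_0$ are independent. Each is constant or has a log-concave density.

A2. The support of $X_{0,i}$ is a bounded interval $[a_i,b_i]$, for $1\le i\le d$.

Both hold for a deterministic start, and for the uniform law on a cube used in the diffusion experiment of [5].

We denote by $\varphi$ the standard normal density, by $\xi$ an independent standard normal vector, and by $\mathbb E_\xi$ integration over $\xi$. Let $F_{t,i}$, $Q_{t,i}$ and $f_{t,i}$ be the distribution function, quantile function and density of $X_i(t)$. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $d$, $z$, the law of $X_0$ and fixed exponents. They do not depend on $p$, $n$ or $k$, and $p$ is assumed large.

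For $t>0$, both $f_{t,i}$ and $1-F_{t,i}$ are log-concave, since convolution preserves log-concavity. The function $f_{t,i}\circ Q_{t,i}$ is concave, because its derivative is $(\log f_{t,i})'\circ Q_{t,i}$. By tightness, its maximum is bounded below uniformly in $t\le1$. Hence

$$\frac1{Q_{t,i}'(u)}=f_{t,i}(Q_{t,i}(u))\ge c\min(u,1-u),\qquad 0<t\le1. \tag{2}$$

### 2.1 Classical Monte Carlo

MC averages $s_z$ over $N$ independent copies of $X_n$. Put $\sigma_k:=\sqrt{1-t_k}$. The expected cost from state $x$ at step $k$ is

$$h_k(x):=\prod_{i=1}^dh_{k,i}(x_i),\qquad h_{k,i}(x_i):=\Phi\Big(\frac{z_i-x_i}{\sigma_k}\Big),$$

where $h_{n,i}$ is the indicator function of $(-\infty,z_i)$. Thus $h_k(x)=\mathbb E_\xi h_{k+1}(x+\sqrt\tau\xi)$. We shall use the inequality $\sum_{k<n}1/\sigma_k\le2n$. For $1\le k\le n-2$ we have $\sigma_{k-1}^2\le3\sigma_{k+1}^2$, and a Gaussian integration gives

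$$\mathbb E_\xi\big[h_{k+1,i}'(x+\sqrt\tau\xi_i)^2\big]=\frac{e^{-(z_i-x)^2/\sigma_{k-1}^2}}{2\pi\sigma_{k-1}\sigma_{k+1}}\le\frac{e^{-(z_i-x)^2/\sigma_{k-1}^2}}{\sigma_{k-1}^2}. \tag{3}$$

### 2.2 Simple Stratified Sampling

Let $m:=p^d$, $N:=m^2$ and $[p]:=\{1,\dots,p\}$. We denote by $\mathcal Y_k$ the family of $N$ states at step $k$, and by $\mathcal F_k$ the history up to that step ($\mathcal F_{-1}$ is trivial). As in [5], we cut $I^d$ into $N$ cubes of side $p^{-2}$, draw independently a uniform point $u$ in each, and take the initial states $(Q_{0,i}(u_i))_i$. The transition of [5] can be written as follows.

(S1) The states are split into $p$ equal groups $\mathcal B_{\alpha_1}$ according to their first coordinate. Each group is split into $p$ equal groups $\mathcal B_{\alpha_1\alpha_2}$ according to the second coordinate, and so on. This gives $m$ *batches* $\mathcal B_\alpha$, $\alpha\in[p]^d$, of $m$ states each. At $k=0$, ties are settled by sorting the points $u$.

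(S2) Independently for each $\kappa=(\alpha,\beta)\in[p]^d\times[p]^d$, we draw $y$ uniformly in $\mathcal B_\alpha$ and $U$ uniformly in $\prod_i[(\beta_i-1)/p,\beta_i/p)$. We set $\xi_\beta:=(\Phi^{-1}(U_i))_i$ and $Y_\kappa^{k+1}:=y+\sqrt\tau\xi_\beta$.

For any measurable $g\ge0$,

$$\mathbb E\Big[\sum_{y\in\mathcal Y_{k+1}}g(y)\,\Big|\,\mathcal F_k\Big]=\sum_{y\in\mathcal Y_k}\mathbb E_\xi\, g(y+\sqrt\tau\xi). \tag{4}$$

So a uniformly chosen state of $\mathcal Y_k$ has the law of $X_k$. The estimator $\widehat Y:=N^{-1}\sum_{y\in\mathcal Y_n}s_z(y)$ is unbiased. We denote its variance by $V$.

For $k\ge1$, the *quantile coordinates* of $y\in\mathcal Y_k$ are $u_i:=F_{t_k,i}(y_i)$. Almost surely there are no ties. Cutting midway between successive groups defines half-open intervals $R_{\alpha,i}$, which depend on $\alpha$ only through $\alpha_1,\dots,\alpha_i$. The group $\mathcal B_{\alpha_1\dots\alpha_l}$ consists of the states with $u_i\in R_{\alpha,i}$ for all $i\le l$. For $k=0$ we use the initial points $u$ and $R_{\alpha,i}:=[(\alpha_i-1)/p,\alpha_i/p)$.

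An *$i$-line* is a set of $p$ indices $\alpha$ that differ only in $\alpha_i$. Along an $i$-line, the intervals $R_{\alpha,i}$ partition $I$.

## 3 Theoretical Variance

We start from the martingale decomposition that is customary for particle methods [2]. Reveal the states one at a time. By (4), $N(\widehat Y-P_z)$ is the sum of the increments $h_k(Y_\kappa^k)-\mathbb E[h_k(Y_\kappa^k)\mid\mathcal F_{k-1}]$, where $\kappa$ labels the initial cubes if $k=0$. Therefore

$$NV=\sum_{k=-1}^{n-1}\mathbb E[v_k],\qquad v_k:=\frac1N\sum_\kappa\mathrm{Var}\big(h_{k+1}(Y_\kappa^{k+1})\mid\mathcal F_k\big). \tag{5}$$

Let $\mathrm{Var}_\alpha$ denote variance under the uniform law on $\mathcal B_\alpha$. The part of $v_k$ due to selection is

$$S_k:=\frac1m\sum_\alpha\mathbb E_\xi\mathrm{Var}_\alpha\big(h_{k+1}(\cdot+\sqrt\tau\xi)\big),\qquad 0\le k<n.$$

The analysis has three stages: reduction to one-dimensional sums, control of the shape of the batches, and evaluation of the outermost batches.

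For a given step $k$, put

$$g_i(u):=h_{k+1,i}(Q_{t_k,i}(u)+\sqrt\tau\xi_i),\qquad H_i:=\mathbb E_\xi[g_i^2],\qquad D_{\alpha,i}:=\mathbb E_\xi\mathrm{Var}_\alpha(g_i(u_i)).$$

The functions $g_i$ and $H_i$ are nonincreasing, with values in $[0,1]$. Let $\omega_{\alpha,i}$ be the oscillation of $g_i$ on $R_{\alpha,i}$. As in [5, 13], the oscillations telescope: along any $i$-line,

$$\sum_{\alpha_i}\omega_{\alpha,i}\le1,\qquad \sum_{\alpha_i}D_{\alpha,i}\le\mathbb E_\xi\sum_{\alpha_i}\omega_{\alpha,i}^2\le\mathbb E_\xi\max_{\alpha_i}\omega_{\alpha,i}\le1. \tag{6}$$

**Lemma 1** *For every $n\ge2$, the following holds.*

1. *We have $v_{-1}\le d/p^2$, $v_k\ge S_k$ for $k\ge0$, and*
$$p\sum_{k=0}^{n-1}\mathbb E[v_k-S_k]\le\frac C{\log p}+C\min\Big(1,\sqrt{\frac{\log p}n}\Big).$$
2. *For any points $u_{\alpha,j}\in R_{\alpha,j}$,*
$$pS_k=\sum_{i=1}^dp^{1-d}\sum_\alpha D_{\alpha,i}\prod_{j\ne i}H_j(u_{\alpha,j})+O(1/p). \tag{7}$$
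*In particular, $pS_k\le C$.*

*Proof* 1. Telescoping over the initial grid bounds $v_{-1}$. For $k\ge0$, we condition on $\xi_\beta$ and use the convexity of the variance:

$$0\le v_k-S_k\le\frac1N\sum_{y\in\mathcal Y_k}\frac1m\sum_\beta\mathrm{Var}_{\xi_\beta}\big(h_{k+1}(y+\sqrt\tau\xi_\beta)\big).$$

The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. Choose uniformly one of the $p$ strata of the scalar normal law, and draw $\zeta,\zeta'$ independently in it. Then

$$\mathbb E[v_k-S_k]\le\frac12\sum_i\mathbb E\Big[\big(h_{k+1,i}(X_{k,i}+\sqrt\tau\zeta)-h_{k+1,i}(X_{k,i}+\sqrt\tau\zeta')\big)^2\Big]. \tag{8}$$

The distance from $\Phi^{-1}$ to the functions constant on each $[(j-1)/p,j/p)$ is $O(\sqrt{\log p}/p)$ in $L^1(I)$ and $O((p\log p)^{-1/2})$ in $L^2(I)$; see [17, Sect. 1] and [9]. So $\mathbb E|\zeta-\zeta'|\le C\sqrt{\log p}/p$ and $\mathbb E[(\zeta-\zeta')^2]\le C/(p\log p)$.

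Let $k\le n-2$. Then $\sup_x\mathbb E[h_{k+1,i}'(X_{k,i}+x)^2]\le C/\sigma_{k+1}$. Indeed, $X_{k,i}$ has a bounded density if $t_k\ge1/4$, and $\sigma_{k+1}\ge1/2$ otherwise. By the Cauchy–Schwarz inequality, (8) is at most $C\tau/(\sigma_{k+1}p\log p)$. These bounds add up to at most $C/(p\log p)$.

For $k=n-1$, each expectation in (8) is the probability that $X_{k,i}$ lies between $z_i-\sqrt\tau\zeta$ and $z_i-\sqrt\tau\zeta'$. This is at most $C\sqrt\tau\,\mathbb E|\zeta-\zeta'|$. It is also at most $1/p$, since only one stratum contributes when $X_{k,i}$ is given.

2. Let $g(u):=\prod_ig_i(u_i)$. For two states of $\mathcal B_\alpha$,

$$g(u)-g(u')=\sum_i\big(g_i(u_i)-g_i(u_i')\big)\prod_{j<i}g_j(u_j)\prod_{j>i}g_j(u_j').$$

Squaring and averaging over the pairs gives

$$\mathrm{Var}_\alpha(g)=\sum_i\mathrm{Var}_\alpha(g_i)\prod_{j\ne i}g_j(u_{\alpha,j})^2+O\Big(\sum_{i<j}\omega_{\alpha,i}\omega_{\alpha,j}\Big).$$

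Summing successively over $\alpha_d,\dots,\alpha_1$, we get $\sum_\alpha\omega_{\alpha,i}\omega_{\alpha,j}\le p^{d-2}$ from (6). Since the $\xi_i$ are independent, (7) follows. The last assertion follows from (6). □

The batches are random, and their positions fluctuate as $n$ grows. We control their shape through local counts of states. Put

$$\gamma_d:=\min(2d-1,d+2),\qquad J:=\lceil p^\delta\rceil,\qquad \eta:=J^{-3},$$

where $0<\delta<1/2$. An entry $\alpha_j$ is *central* if $5p/J\le\alpha_j\le p-5p/J$. An index $\alpha$ is *regular* if at most one entry is not central.

**Lemma 2** *Fix $\gamma<\gamma_d$ and let $n\le p^\gamma$. If $\delta$ is small enough, there is an event $\Omega$, with $\mathbb P(\Omega^c)=O(p^{-M})$ for every $M$, on which the following holds for all $1\le k<n$, all regular $\alpha$ and all $i$.*

1. *The interval $R_{\alpha,i}$ has length $(1+O(\eta))/p$ and lies within $O(1/J)$ of $\alpha_i/p$.*
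2. *For any interval $K\subset R_{\alpha,i}$, the proportion of states of $\mathcal B_\alpha$ with $u_i\in K$ is $p|K|+O(\eta)$.*

*If $\gamma<d$, this holds for every $\alpha$.*

*Proof* We use Freedman's inequality [6]: if a martingale starts at $0$, has increments in $[-1,1]$, and has conditional variances of sum at most $b$, then its final value exceeds $a$ in modulus with probability at most $2\exp(-a^2/(2a+2b))$.

For a box $\mathcal E\subset\mathbb R^d$, let $\psi_j(x):=\mathbb P(X_k\in\mathcal E\mid X_j=x)$ and

$$\mu:=N\,\mathbb P(X_k\in\mathcal E),\qquad G:=\sum_{j=0}^k\sup\psi_j\ge1,\qquad M_j:=\sum_{y\in\mathcal Y_j}\psi_j(y),\qquad M_{-1}:=\mu.$$

Revealing the states one at a time interpolates $(M_j)$ by a martingale with increments in $[-1,1]$. By (4), the conditional variances in generation $j$ add up to at most $M_{j-1}\sup\psi_j$. We stop at the end of the first generation with $M_j>2\mu$, so that the total is at most $2\mu G$. Hence the number $M_k$ of states in $\mathcal E$ satisfies

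$$\mathbb P(|M_k-\mu|>\eta\mu)\le2\exp\big(-\eta^2\mu/(6G)\big). \tag{9}$$

Cut $I$ into intervals of length $\eta/p$. For $l\le d$, let $\mathcal E$ be defined by $u_j\in K_j$ for $j\le l$, where the $K_j$ are such intervals and all but at most one meet $I_J:=[1/J,1-1/J]$. Then $\mu=p^{2d-l}\eta^l$. By (2), at least $l-1$ sides of $\mathcal E$ have length at most $C/p$. With $q:=\min(l-1,2)$, we obtain

$$\sup\psi_{k-j}\le C\Big(\frac n{jp^2}\Big)^{q/2}\quad(j\ge1),\qquad G\le1+Cp^{\gamma-q}\log p.$$

Since $2d-l+q\ge\gamma_d$, it follows that

$$\eta^2\mu/G\ge c\,\eta^{d+2}\min\big(p^d,\;p^{\gamma_d-\gamma}/\log p\big)\ge p^\delta$$

when $\delta$ is small. Let $\Omega$ be the event that $|M_k-\mu|\le\eta\mu$ for all these boxes and all $k$. Their number is polynomial in $p$, so (9) gives the bound on $\mathbb P(\Omega^c)$.

Let $R_1,\dots,R_l$ be intervals, all but at most one contained in $I_J$. On $\Omega$, approximation from inside and outside shows that the number of states with $u_j\in R_j$ for all $j\le l$ lies between

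$$N(1-\eta)\prod_{j\le l}\big(|R_j|-2\eta/p\big)_+\quad\text{and}\quad N(1+\eta)\prod_{j\le l}\big(|R_j|+2\eta/p\big). \tag{10}$$

Fix a regular $\alpha$. We prove item 1 for $R_{\alpha,l}$ by induction on $l$, together with the inclusion $R_{\alpha,l}\subset I_J$ for central $\alpha_l$. The group $\mathcal B_{\alpha_1\dots\alpha_{l-1}}$ has $Np^{1-l}$ states. By (10) and the induction hypothesis, the proportion of them with $u_l$ in an interval $K$ is

$$(1+O(\eta))|K|+O(\eta/p), \tag{11}$$

provided that $K\subset I_J$ or that $\alpha_1,\dots,\alpha_{l-1}$ are all central.

Taking $K=I_J$, we see that a proportion at most $3/J$ lies outside $I_J$. This gives the inclusion. Taking $K=[1/J,u]$, we see that the empirical distribution function of $u_l$ in the group is within $O(1/J)$ of the identity. This locates $R_{\alpha,l}$. Since $\alpha$ is regular, (11) now applies to $K=R_{\alpha,l}$. The proportion is then exactly $1/p$, which gives the length.

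Item 2 follows from (10) with $l=d$ and $R_{\alpha,i}$ replaced by $K$.

If $\gamma<d$, the bounds $G\le n+1$ and $\mu\ge p^d\eta^d$ suffice in (9). No restriction on the intervals is then needed in (10) and (11), and the argument applies to every $\alpha$. □

We turn to the outermost batches. Let $\Lambda_j$ be uniform over $(j-1,j)$, and put

$$\chi:=\sum_{j\ge1}\mathrm{Var}(\log\Lambda_j)=1+\sum_{j\ge1}\Big(1-j(j+1)\log^2\big(1+\tfrac1j\big)\Big)\approx1.0803.$$

This constant also governs the equal-weight approximation of the exponential law [17]. With variances taken over $\Lambda_j$, define

$$T_{k,i}^+:=\sum_{j=1}^J\mathbb E_\xi\mathrm{Var}\big(g_i(1-\Lambda_j/p)\big),\qquad T_{k,i}^-:=\sum_{j=1}^J\mathbb E_\xi\mathrm{Var}\big(g_i(\Lambda_j/p)\big).$$

**Lemma 3** *Assume A2. Let $L:=2\log p$ and $1\le k\le n-2$.*

1. *We have $T_{k,i}^\pm\le CL^{-2}e^{-Lt_k/9}$.*
2. *If $p\to\infty$ and $\sqrt{Lt_k}\to r\in(0,\infty)$, then*
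$$L^2T_{k,i}^+\to\chi r^2\varphi(z_i-b_i-r)^2,\qquad L^2T_{k,i}^-\to\chi r^2\varphi(z_i-a_i+r)^2.$$

*Proof* By symmetry we treat $T^+$, and we drop the index $i$. Let $t:=t_k$, $\bar F:=1-F_t$ and $x(\lambda):=Q_t(1-\lambda/p)$. The ratio $\rho:=\bar F/f_t$ is nonincreasing, and

$$\lambda x'(\lambda)=-\rho(x(\lambda)). \tag{12}$$

Let $\Lambda_j'$ be an independent copy of $\Lambda_j$. Let $\Theta_j$ be the mean of $h_{k+1}'(\cdot+\sqrt\tau\xi)$ between $x(\Lambda_j)$ and $x(\Lambda_j')$. Then

$$T_k^+=\frac12\sum_{j=1}^J\mathbb E\big[(x(\Lambda_j)-x(\Lambda_j'))^2\,\Theta_j^2\big]. \tag{13}$$

1. Put $r:=\sqrt{Lt}$. As $1\le J\le\sqrt p$, we have $\sqrt L/2\le\Phi^{-1}(1-J/p)\le\sqrt L$. Hence $a+r/2\le x(J)\le b+r$. Since $\log\bar F$ is concave and $\bar F(a)\ge1/2$,

$$\rho(x(J))\le\frac{x(J)-a}{\log(p/(2J))}\le\frac{C(1+r)}L.$$

By (12), for $\lambda,\lambda'\le J$,

$$|x(\lambda)-x(\lambda')|\le C(1+r)L^{-1}|\log(\lambda/\lambda')|. \tag{14}$$

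For $x\ge a+r/2$, the right-hand side of (3) is at most $Ce^{-(z-x)^2}\le Ce^{-r^2/8}$. Indeed, $\sigma_{k-1}^2\ge1/2$ if $t\le1/2$, while $x-z\ge1$ if $t>1/2$. Thus (13) is at most $C\chi(1+r)^2L^{-2}e^{-r^2/8}$.

2. Now $\tau\le t\to0$. For $x>b$ and $\varepsilon>0$,

$$\mathbb P(X_0>b-\varepsilon)\,\Phi\Big(\frac{b-\varepsilon-x}{\sqrt t}\Big)\le\bar F(x)\le\Phi\Big(\frac{b-x}{\sqrt t}\Big).$$

So $t\log\bar F(x)\to-(x-b)^2/2$. These functions are concave, so their derivatives also converge: $t/\rho(x)\to x-b$, locally uniformly on $(b,\infty)$.

Since $t\log\bar F(x(\lambda))=t\log(\lambda/p)\to-r^2/2$, we get $x(\lambda)\to b+r$ and $L\rho(x(\lambda))\to r$, locally uniformly in $\lambda>0$. By (12), $L(x(\lambda)-x(\lambda'))\to r\log(\lambda'/\lambda)$. Also $\Theta_j\to-\varphi(z-b-r)$ boundedly. By (14), dominated convergence applies to (13). □

With $\Pi_i:=\prod_{j\ne i}\mathbb E[\Phi(z_j-X_{0,j})^2]$, define

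$$A:=\frac16\sum_{i=1}^d\prod_{j\ne i}F_{1,j}(z_j),\qquad B:=\frac\chi4\sum_{i=1}^d\Pi_i\int_{\mathbb R}\mathrm{dist}(x,[a_i,b_i])^3\,\varphi(z_i-x)^2\,dx.$$

**Proposition 1** *Assume A1 and A2, and fix $\gamma<\gamma_d$. Put $\Gamma:=A+Bn/\log^3p$, and let $p\to\infty$.*

1. *Uniformly in $2\le n\le p^\gamma$,*
$$(1-o(1))\,\Gamma\le N^{1+1/(2d)}V\le(1+o(1))\,\Gamma+C\min\Big(1,\sqrt{\frac{\log p}n}\Big).$$
2. *If $n\le p^\gamma$ and $n/\log p\to\infty$, then $V\sim\Gamma N^{-(1+1/(2d))}$, and $(\widehat Y-P_z)/\sqrt V$ converges in law to a standard normal variable.*

*Proof* 1. We show that, along any sequence $n=n(p)\le p^\gamma$,

$$p\sum_{k=0}^{n-1}S_k=(1+o(1))\,\Gamma\quad\text{on }\Omega, \tag{15}$$

with a deterministic bound on the $o(1)$. Outside $\Omega$ this sum is at most $Cn$. So item 1 follows from (15), (5) and Lemma 1.

Call an $i$-line *central* if its fixed entries are central. The other lines form a fraction $O(1/J)$ of all lines. Suppose that, at a step $k\ge1$, we have $\sum_{\alpha_i}D_{\alpha,i}=D_i+O(\varepsilon)$ on every central $i$-line, where $0\le D_i\le C$ does not depend on the line.

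Extend $H_j$ by $1$ to the left of $I$ and by $0$ to the right. By Lemma 2, $H_j(u_{\alpha,j})$ lies between the two numbers $H_j(\alpha_j/p\pm C/J)$. For $j\ne i$, these are constant along the line. By monotonicity, their averages over $\alpha_j$ are $\int_IH_j+O(1/J)$. Then (6) and (7) give

$$pS_k=\sum_iD_i\,\Pi_{k,i}+O(\varepsilon+1/J),\qquad \Pi_{k,i}:=\prod_{j\ne i}\mathbb E\big[h_{k+1,j}(X_{k+1,j})^2\big]. \tag{16}$$

*First step.* By A1 and A2, $Q_{0,i}$ is uniformly continuous. As $|h_{1,i}'|\le C$, we have $\max_\alpha\omega_{\alpha,i}\to0$ uniformly in $\xi$. By (6) and (7), $pS_0\to0$.

*Intermediate steps.* Let $1\le k\le n-2$ and consider a central $i$-line. For $j\le J$, the endpoints of its $j$th interval from either end are within $O(J\eta/p)$ of those in the uniform partition. By Lemma 2, the empirical distribution function of $u_i$ in that batch is within $O(J\eta)$ of that of $\Lambda_j/p$ or $1-\Lambda_j/p$. Since $g_i$ and $g_i^2$ have total variation at most $1$, these $2J$ batches contribute $T_{k,i}^++T_{k,i}^-+O(J^2\eta)$ to $\sum_{\alpha_i}D_{\alpha,i}$.

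The other intervals have length at most $2/p$ and are at distance at least $J/(2p)$ from $0$ and $1$. By (2), they satisfy $\omega_{\alpha,i}\le C/(J\sigma_{k+1})$. As in (6), this also bounds their total contribution. Summing (16) over $k$,

$$p\sum_{k=1}^{n-2}S_k=\sum_i\sum_{k=1}^{n-2}\Pi_{k,i}\,(T_{k,i}^++T_{k,i}^-)+O(n/J), \tag{17}$$

and $n/J=o(n/L^3)$.

If $n\le L^2$, item 1 of Lemma 3 shows that (17) is $O(n/L^3)=o(1)$, as is $Bn/\log^3p$. If $n>L^2$, the points $Lt_k$ have spacing $L/n\to0$. Also $\Pi_{k,i}\to\Pi_i$ when $t_{k+1}\to0$. Lemma 3 and dominated convergence give

$$\frac Ln\sum_k\Pi_{k,i}L^2T_{k,i}^+\to\Pi_i\int_0^\infty\chi r^2\varphi(z_i-b_i-r)^2\,2r\,dr,$$

and likewise for $T^-$. As $L^3=8\log^3p$, in both cases (17) equals $Bn/\log^3p+o(\Gamma)$.

*Last step.* If $n>p$, both $pS_{n-1}$ and $A$ are $o(\Gamma)$. Let $n\le p$ and $t:=1-\tau$. Here $g_i$ is the indicator function of $(0,Z)$, with $Z:=F_{t,i}(z_i-\sqrt\tau\xi_i)$. On a central line, only the batch whose interval contains $Z$ contributes. By Lemma 2, its variance is $\vartheta(1-\vartheta)+O(\eta)$, where $\vartheta\in[0,1]$ is the relative position of $Z$ in the interval.

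The density of $Z$ at $F_{t,i}(x)$ is $\sqrt n\,\varphi(\sqrt n(z_i-x))/f_{t,i}(x)$. On compact sets, $\log f_{t,i}$ and its derivative are bounded uniformly in $1/2\le t\le1$. Fix $M$. The intervals that $Z$ can reach when $|\xi_i|\le M$ correspond to ranges of $x$ of length $O_M(1/p)$. On each of them the density of $Z$ varies by a factor $1+O_M(\sqrt n/p)$. Hence

$$\mathbb E_\xi[\vartheta(1-\vartheta)]=\tfrac16+O_M(p^{-1/2})+O\big(\mathbb P(|\xi_i|>M)\big).$$

As $M$ is arbitrary, (16) applies with $D_i=1/6$ and $\varepsilon=o(1)$. So $pS_{n-1}\to A$, and (15) is proved.

2. The equivalence follows from item 1. The variable $\sqrt{Np/\Gamma}\,(\widehat Y-P_z)$ is a sum of martingale increments bounded by $\sqrt{p/(N\Gamma)}\to0$. Their conditional variances add up to $p\sum_kv_k/\Gamma$, which tends to $1$ in probability by (15) and Lemma 1. These two properties imply convergence to the standard normal law [10, Sect. 3.2]. □

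**Remark 1** A first-order splitting scheme needs about $\sqrt N$ steps for its bias to match the MC error. The value $n=\sqrt N=p^d$ is covered by Proposition 1, and gives $V\sim BN^{-1/2-1/(2d)}/\log^3p$. For $d\ge3$ one may also take $n=\lfloor p^\gamma\rfloor$ with $d+1<\gamma<d+2$. Then $\sqrt N\,V\to\infty$: SSS is worse than MC run with only one chain per batch.

## 4 Comparison with Monte Carlo

For very large $n$, Lemma 2 no longer describes the batches. The next bound does not need their shape. If $V$ is small, many pairs of states must be close, and we bound the number of such pairs in two ways. The first is the second-moment computation for branching processes (see [11]). The second is a discrete form of Tanaka's formula.

**Proposition 2** *Assume A1. For $p$ large and every $n\ge2$,*

$$1+NV\ge c\min\Big(\frac n{p^2},\frac p{\log^2p}\Big).$$

*Proof* We may assume $n\ge6$. The set $\mathcal K:=\{k:1/3\le t_k\le2/3\}$ has at least $n/6$ elements. Choose a cube $\mathcal C=[-M,M]^d$ with $\mathbb P(X(t)\notin\mathcal C)\le1/16$ for all $t\le1$. For $k\in\mathcal K$,

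$$\partial_1h_k\le-c\quad\text{and}\quad\partial_1h_{k+1}\le-c\quad\text{on }[-M-1,M+1]^d. \tag{18}$$

Put $w:=(48(1+NV)/n)^{1/2}$. We call an ordered pair $(y,y')$ *close* at step $k\in\mathcal K$ if

$$y,y'\in\mathcal C,\qquad\|y-y'\|_1\le16Md/p,\qquad|h_k(y)-h_k(y')|\le w.$$

Let $\mathcal N$ be the expected number of close pairs of states, summed over $k\in\mathcal K$.

Choose uniformly $k\in\mathcal K$, then a batch, then two independent states $y,y'$ in it. The first condition fails with probability at most $1/8$. Telescoping along lines gives $\mathbb E[\|y-y'\|_1;\,y,y'\in\mathcal C]\le2Md/p$. So the probability that the first condition holds and the second fails is at most $1/8$.

By convexity, $v_k\ge S_k\ge m^{-1}\sum_\alpha\mathrm{Var}_\alpha(h_k)$. By (5), $\mathbb E[(h_k(y)-h_k(y'))^2]\le12NV/n$, so the third condition fails with probability at most $1/4$. At each step, $Nm$ ordered pairs share a batch. Hence

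$$\mathcal N\ge nNm/12. \tag{19}$$

*Case $n\le Np$.* Let $\Psi\ge0$ be a function of two states. By (4) and the conditional independence of the new states,

$$\mathbb E\sum_{y,y'\in\mathcal Y_{j+1}}\Psi(y,y')\le\mathbb E\sum_{y,y'\in\mathcal Y_j}\Psi(y+\sqrt\tau\xi,\,y'+\sqrt\tau\xi')+N\,\mathbb E\,\Psi(X_{j+1},X_{j+1}),$$

where $\xi'$ is an independent copy of $\xi$. Iterating, and using the independence of the initial states,

$$\mathbb E\sum_{y,y'\in\mathcal Y_k}\Psi(y,y')\le N^2\,\mathbb E\,\Psi(X_k,X_k')+N\sum_{j=0}^k\mathbb E\,\Psi(X_k,X_k^{(j)}).$$

Here $X'$ is an independent copy of the chain, and $X^{(j)}$ agrees with $X$ up to step $j$ and has independent increments afterwards.

Let $\Psi$ indicate closeness at step $k$. Given $y$, each of $y_2',\dots,y_d'$ must lie in an interval of length $C/p$. Given these, $y_1'$ must lie in an interval of length $Cw$, by (18). Bounding the Gaussian densities, we get

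$$\mathbb E\,\Psi(X_k,X_k')\le Cwp^{1-d},\qquad\mathbb E\,\Psi(X_k,X_k^{(j)})\le\frac{Cwn}{p(k-j)}\quad(j<k).$$

With (19), this yields $p^d\le C\big(wp^{d+1}+1+wn(\log n)/p\big)$. Thus $w\ge c\min\big(1/p,\;p^{d+1}/(n\log n)\big)$, that is,

$$1+NV\ge c\min\Big(\frac n{p^2},\frac{Np^2}{n\log^2n}\Big).$$

This proves the claim in the first case.

*Case $n>Np$.* The convex function $K(x):=\sqrt{w^2+x^2}-w$ satisfies $0\le K(x)\le\min(|x|,x^2/(2w))$, and $K''\ge c/w$ on $[-2w,2w]$. Define

$$E_k:=N^{-2}\,\mathbb E\sum_{y,y'\in\mathcal Y_k}K\big(h_k(y)-h_k(y')\big)\in[0,1].$$

In $E_{k+1}$, the diagonal terms vanish. Replace the second state of every pair by a conditionally independent copy. This leaves the expectations of the off-diagonal terms unchanged, and the diagonal terms now add at most $\mathbb E[v_k]/(Nw)$. By (4),

$$E_{k+1}\ge N^{-2}\,\mathbb E\sum_{y,y'\in\mathcal Y_k}K\big(h_{k+1}(y+\sqrt\tau\xi)-h_{k+1}(y'+\sqrt\tau\xi')\big)-\frac{\mathbb E[v_k]}{Nw}.$$

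Put $x:=h_k(y)-h_k(y')$ and $\Delta(y,\xi):=h_{k+1}(y+\sqrt\tau\xi)-h_k(y)$, so that $\mathbb E_\xi\Delta=0$. By Jensen's inequality, each pair contributes at least $\mathbb E_\xi K(x+\Delta)\ge K(x)$.

For a close pair we have $|x|\le w$. Since $w^2\ge\tau$,

$$K(x+\Delta)\ge K(x)+K'(x)\Delta+c\min(\Delta^2,\tau)/w.$$

By (18), $\partial\Delta/\partial\xi_1\le-c\sqrt\tau$ for $\xi\in[-1,1]^d$, so $\mathbb E_\xi\min(\Delta^2,\tau)\ge c\tau$. Summing over all steps,

$$1\ge E_n-E_0\ge\frac{c\tau\mathcal N}{wN^2}-\frac Vw.$$

By (19), $w+V\ge c/\sqrt N$. Therefore $1+NV\ge c\min(n/N,\sqrt N)\ge cp$. □

### 4.1 Compactly Supported Initial Law

**Corollary 1** *Assume A1 and A2, and put*

$$n^*:=\frac{P_z(1-P_z)}B\,p\log^3p.$$

*For each $\varepsilon\in(0,1)$ and all sufficiently large $p$, the SSS variance is smaller than the MC variance for every $2\le n\le(1-\varepsilon)n^*$, and larger for every $n\ge(1+\varepsilon)n^*$.*

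*Proof* Since $\gamma_d\ge3$, Proposition 1 applies with $\gamma=5/2$. Uniformly in $n\le p^{5/2}$,

$$NV=(1+o(1))\,P_z(1-P_z)\,\frac n{n^*}+O(1/p).$$

For $n>p^{5/2}$, Proposition 2 gives $1+NV\ge c\sqrt p$. □

For example, if $X_0=0$ and $z=0$, then

$$A=\frac d{3\cdot2^d},\qquad B=\frac{\chi d}{2\pi4^d},\qquad n^*=\frac{2\pi(2^d-1)}{\chi d}\,p\log^3p.$$

### 4.2 Normal Initial Law

With a normal initial law, the outermost batches start far from $z$, where the expected cost is nearly flat. This postpones the loss.

**Proposition 3** *Let the components of $X_0$ be independent centered normal variables of variance $\theta>0$, and put $\gamma^*:=\min(1+2\theta,2)$. For each $\varepsilon>0$, as $p\to\infty$:*

1. *$NV\to0$ uniformly in $2\le n\le p^{\gamma^*-\varepsilon}$;*
2. *$NV\to\infty$ uniformly in $n\ge p^{\gamma^*+\varepsilon}$.*

*Proof* 1. As $\gamma^*-\varepsilon<d$, Lemma 2 gives $|R_{\alpha,i}|\le2/p$ for every $\alpha$, on $\Omega$. Let $0<\nu<\min(\theta,1/2)$ and $\bar u:=\min(u,1-u)$. For $1\le k\le n-2$, the Cauchy–Schwarz inequality gives

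$$\omega_{\alpha,i}^2\le\int_{R_{\alpha,i}}\bar u^{2\nu-1}du\int_{R_{\alpha,i}}\bar u^{1-2\nu}g_i'(u)^2du\le Cp^{-2\nu}\int_{R_{\alpha,i}}\bar u^{1-2\nu}g_i'(u)^2du.$$

We sum along an $i$-line, substitute $u=F_{t_k,i}(x)$, and use (2) and (3):

$$\sum_{\alpha_i}D_{\alpha,i}\le Cp^{-2\nu}\int_{\mathbb R}f_{t_k,i}(x)^{-2\nu}\,\frac{e^{-(z_i-x)^2/\sigma_{k-1}^2}}{\sigma_{k-1}^2}\,dx\le\frac{Cp^{-2\nu}}{\sigma_{k-1}}.$$

The last inequality holds because $f_{t_k,i}(x)^{-2\nu}\le Ce^{\nu x^2/\theta}$ and $\nu<\theta$. For the first and last steps, and outside $\Omega$, we use $pS_k\le C$. By (5) and Lemma 1, $NV\le C/p+Cnp^{-1-2\nu}$. It remains to take $1+2\nu$ close to $\gamma^*$.

2. By Proposition 2, we need only treat $\theta<1/2$ and $n\le p^{5/2}$. We may assume $2\theta+\varepsilon<1$. Apply Lemma 2 with $\gamma=5/2$ and work on $\Omega$. Let $0<t_k\le1/2$, $\alpha_1=p$, and $p/3\le\alpha_j\le2p/3$ for $j\ge2$. Then $H_j(u_{\alpha,j})\ge c$ for $j\ge2$.

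Put $x_l:=\sqrt{\theta+t_k}\,\Phi^{-1}(1-1/(lp))$. At least a fifth of the states of $\mathcal B_\alpha$ have $y_1\le x_2$, and at least a fifth have $y_1\ge x_4$. Both points are equivalent to $\sqrt{2(\theta+t_k)\log p}$, and $x_4-x_2\ge c/\sqrt{\log p}$. By convexity and the mean value theorem,

$$D_{\alpha,1}\ge\mathrm{Var}_\alpha(h_{k,1})\ge c\big(h_{k,1}(x_2)-h_{k,1}(x_4)\big)^2\ge p^{-2(\theta+t_k)/(1-t_k)-o(1)}.$$

This exceeds $p^{-2\theta-\varepsilon/2}$ when $t_k$ is below a small constant. The error $O(1/p)$ in (7) is then negligible, so $pS_k\ge cp^{-2\theta-\varepsilon/2}$ for a fixed fraction of the steps. Hence $NV\ge cnp^{-1-2\theta-\varepsilon/2}\ge cp^{\varepsilon/2}$. □

**Remark 2** The loss is caused by selection with replacement. Suppose that, in (S2), the $m$ states of each batch are matched with the $m$ strata by a uniform random bijection $\pi$. Then (4) still holds. Hoeffding's formula [12] gives

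$$\mathrm{Var}\Big(\sum_\beta a(\pi(\beta),\beta)\Big)\le\frac1{m-1}\sum_{y,\beta}a(y,\beta)^2$$

for any array $a$. Take $a(y,\beta)=\mathbb E[\Delta(y,\xi_\beta)]$ and add the mean variance given $\pi$. The conditional variance of a batch is then at most $\frac m{m-1}\sum_{y\in\mathcal B_\alpha}\mathbb E_\xi[\Delta(y,\xi)^2]$. Summing over batches and steps gives $V\le\frac m{m-1}P_z(1-P_z)/N$ for every $n$. This is the analogue of Owen's bound for Latin hypercube sampling [16].

## 5 Conclusion

We have compared SSS with MC for orthant probabilities of the Gaussian random walk in dimension $d\ge2$, as the time step is refined. For products of compactly supported log-concave initial laws, the rate $N^{-(1+1/(2d))}$ is exact when $n=O(\log^3N)$. The variance then grows linearly in $n$ and reaches that of MC at an explicit multiple of $N^{1/(2d)}\log^3N$ steps. For a normal initial law of variance $\theta$, the exponent of the threshold is $\min(1+2\theta,2)/(2d)$.

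These results are asymptotic, and we report no numerical experiments. Since the relevant times are of order $1/\log p$, the constants may be inaccurate for the small values of $p$ used in practice. The exact order of the variance for $n\ge p^{\gamma_d}$ is not determined here, and the extension to diffusions with variable coefficients remains to be studied.
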